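# ON THE MATRIX SQUARE ROOT TEST PROBLEM FOR LARGE SCALE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of $\frac12\|X^2-A\|_F^2$ over all real $n\times n$ matrices, a problem used by Liu and Nocedal (1989) to test the limited memory BFGS method. We prove that if $\det A>0$, every stationary point is either a square root of $A$ or has a direction of negative curvature. If in addition the spectral norms of $A$, $A^{-1}$ and $X$ are at most $\Gamma$, and the second order necessary conditions hold to within $\epsilon$, then $\|X^2-A\|_2\le C\epsilon^{1/n}$, where $C$ depends only on $\Gamma$. The exponent has the right order: when $n$ is a multiple of 3 it cannot exceed $3/(2n)$, because well conditioned instances can have exponentially flat saddle points. For symmetric positive definite $A$ we also obtain the bound $C(n\epsilon)^{1/4}$. Finally we give instances in which descent paths are trapped in unbounded valleys, and tridiagonal instances with $2^n-2$ false local minimizers.

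*Key words:* matrix square root, nonlinear least squares, strict saddle property, error bound, test problems.

*Abbreviated title:* The square root test problem.

## 1. Introduction.

Given a real $n\times n$ matrix $A$, we consider the problem

$$\min_{X\in\mathbf R^{n\times n}} f(X)=\tfrac12\|X^2-A\|_F^2, \tag{1.1}$$

where no symmetry is imposed on $A$ or $X$. Of the sixteen test problems of Liu and Nocedal (1989), three are their own, and all three are matrix square root problems: two dense and one sparse. Their convergence theorem concerns uniformly convex functions and does not cover (1.1), and their stopping test asks only for a small gradient. We ask whether this benchmark has false solutions. Can the usual optimality conditions hold, exactly or approximately, at a matrix that is far from satisfying $X^2=A$?

Three lines of work are related to this question. (i) The closest is that of Jain, Jin, Kakade and Netrapalli (2017), who take $A$ symmetric positive definite. They locate the stationary points in the positive semidefinite cone, and prove linear convergence of the gradient method from a positive definite starting matrix. Squares of symmetric matrices are also studied by Ding and Wright (2025). (ii) For products of independent factors, and for $XX^T$, there are many theorems excluding false minimizers; see Baldi and Hornik (1989), Kawaguchi (2016), Ge, Jin and Zheng (2017), and Laurent and von Brecht (2018). Their proofs vary the factors separately or exploit symmetry, and neither is possible in (1.1). (iii) Levin, Kileel and Boumal (2024) show that a parametrization preserves local minimizers for all objective functions exactly where it is an open map. Squaring is not open: the roots of a $2\times2$ Jordan block near $I$ lie near $\pm I$, and never near $\mathrm{diag}(1,-1)$. We know of no earlier second order analysis of (1.1) for nonsymmetric matrices.

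We measure the violation of the second order necessary conditions by

$$\theta(X)=\max\{\|\nabla f(X)\|_F,\ -\lambda_{\min}(\nabla^2f(X))\}, \tag{1.2}$$

and write $\|\cdot\|$ for the Euclidean and spectral norms. Our main result is that if $\det A>0$ and $\|A\|,\|A^{-1}\|,\|X\|\le\Gamma$, then

$$\|X^2-A\|\le C\,\theta(X)^{1/n}, \tag{1.3}$$

with $C$ depending only on $\Gamma$. The condition $\det A>0$ holds for every nonsingular matrix that has a real square root. For these matrices, therefore, all stationary points other than the roots are strict saddles, in the terminology of Ge, Huang, Jin and Yuan (2015). We also show that the order $1/n$ of the exponent cannot be improved. Thus there are no false solutions in exact arithmetic, but there are points with a substantial residual that pass a second order test to an accuracy exponential in $n$.

Notation and the test problems are described in §2. In §3 we probe the Hessian with directions built from resolvents of $X$, and in §4 we deduce (1.3). In §5 we construct exponentially flat saddle points, and show that they do not occur for well conditioned symmetric positive definite data. Unbounded valleys are the subject of §6, and in §7 we compare the dense problem with the sparse one.

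## 2. Preliminaries

For a given $X$ we define

$$S=(X^2-A)^T,\qquad L(D)=XD+DX,$$

so that $A=X^2-S^T$. Since $(X+D)^2=X^2+L(D)+D^2$, the gradient and the Hessian $\mathcal H=\nabla^2f(X)$ are given by

$$\nabla f(X)=L(S)^T,\qquad \mathcal H D=L^*L(D)+(SD+DS)^T, \tag{2.1}$$

and for real $D$,

$$\langle D,\mathcal HD\rangle=\|L(D)\|_F^2+2\,\mathrm{tr}(SD^2). \tag{2.2}$$

**Assumptions 2.1**

(1) $\|A\|\le\Gamma$ and $\|X\|\le\Gamma$, where $\Gamma\ge1$.

(2) $\theta(X)\le\epsilon$, where $0<\epsilon\le1$.

The letter $C$ and the symbol $O(\cdot)$ will refer to constants that depend only on $\Gamma$, and in particular not on $n$. They may change from line to line. Under Assumptions 2.1 we have $\|S\|\le2\Gamma^2$ and $\|XS+SX\|_F\le\epsilon$.

Extend $\mathcal H$ linearly to complex matrices, and let a bar denote entrywise conjugation. Then (2.2) holds with $2\,\mathrm{Re}\,\mathrm{tr}(SD\bar D)$ as its last term. The operator $\mathcal H+\epsilon I$ is Hermitian and positive semidefinite, with norm at most $C$, so that $\|(\mathcal H+\epsilon I)D\|_F^2\le C\langle D,(\mathcal H+\epsilon I)D\rangle$. Using (2.1) we obtain, for every complex $D$,

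$$\|SD+DS\|_F^2\le C\left(\|L(D)\|_F^2+\epsilon\|D\|_F^2+|\mathrm{tr}(SD\bar D)|\right). \tag{2.3}$$

We will also need Cartan's lemma; see Levin (1996, Lecture 11). *If $\pi$ is a monic polynomial of degree $N$ and $h>0$, the set $\{z\in\mathbf C:|\pi(z)|\le h^N\}$ can be covered by finitely many open discs whose radii add up to at most $6h$.* (The classical constant is $2e$.) The boundary of the union of these discs consists of circular arcs of total length $O(h)$, and the union meets the real axis in a set of measure at most $12h$.

### 2.1 The Test Problems

We take problems 12, 13 and 15 of Liu and Nocedal in the least squares form found in the CUTE collection (Bongartz, Conn, Gould and Toint (1995)). In each of them $A=B^2$ for a real matrix $B$. The first two are instances of (1.1), and in the third, $B$ and $X$ are tridiagonal.

In the dense problems the entries of $B$, listed by rows, are $\sin(k^2)$, $k=1,\dots,n^2$, possibly with one off-diagonal entry replaced by zero. Such a matrix is nonsingular. Indeed $(2i)^n\det B$ is a Laurent polynomial in $e^i$ with integer coefficients. The highest exponent contributed by a permutation $\pi$ is $\sum_r((r-1)n+\pi(r))^2$, and by the rearrangement inequality this is largest only for the identity. The polynomial is therefore nonzero, and $e^i$ is transcendental. Hence $\det A>0$ for every $n$.

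## 3. Resolvent estimates

In this section Assumptions 2.1 hold, and nothing else is required of $A$. We define

$$F(z)=(X-zI)^{-1}S,\qquad h=3\Gamma\epsilon^{1/(2n)},$$

$$\Phi(z)=X^3F(z)=X^2S+zXS+z^2S+z^3F(z). \tag{3.1}$$

The idea is that, in the absence of negative curvature, $\Phi$ stays bounded until $z$ comes very close to an eigenvalue of $X$ or $-X$. If $\theta(X)=0$, Liouville's theorem then gives $\Phi=0$. Cartan's lemma will make this argument quantitative.

**Lemma 3.1** *If $|\det(X^2-z^2I)|\ge h^{2n}$, then $\|\Phi(z)\|\le C$. If moreover $z$ is real and $|z|\le2\Gamma$, then $\|zF(z)\|\le C$.*

**Proof:** The result is immediate for $z=0$ and for $|z|>2\Gamma$, so let $0<|z|\le2\Gamma$. Put

$$U=(X-zI)^{-1},\qquad V=(X+zI)^{-1},\qquad W=UV,\qquad\rho=\|W\|,$$

and write $F=US$. We have $U-V=2zW$. Since $U=(X+zI)W$ and $V=(X-zI)W$, we also have $\|U\|,\|V\|\le3\Gamma\rho$. The inequality $\|M^{-1}\|\le\|M\|^{n-1}/|\det M|$ gives

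$$\epsilon\|U\|\|V\|\le\epsilon(3\Gamma)^{2n-2}h^{-2n}\le1. \tag{3.2}$$

As $US+SV=UL(S)V$, it follows that

$$\|F+SV\|\le1. \tag{3.3}$$

Consider the directions

$$D=Vxy^TU,\qquad\|x\|=\|y\|=1.$$

All vectors in this proof are taken real if $z$ is real, and complex otherwise. Let $\beta$ be the largest value of $\|SD+DS\|_F$ over these directions. We estimate $\beta$ from below and from above.

By (3.3),

$$\|Vxy^TF-Fxy^TU\|\le\beta',\qquad\beta'=\beta+3\Gamma\rho .$$

Therefore, for any two functionals $\phi,\psi$ of the form $M\mapsto b^TMa$ with unit vectors $a$ and $b$,

$$|\phi(V)\psi(F)-\phi(F)\psi(U)|\le\beta'.$$

Interchanging $\phi$ and $\psi$, adding the two expressions, and using $U-V=2zW$, we get

$$|z|\,|\phi(W)\psi(F)+\phi(F)\psi(W)|\le\beta'. \tag{3.4}$$

Choose $\phi$ with $|\phi(W)|=\rho$. Setting $\psi=\phi$ in (3.4) gives $|z|\rho|\phi(F)|\le\beta'/2$. Choosing next $\psi$ with $|\psi(F)|=\|F\|$, we conclude that

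$$|z|\,\rho\,\|F\|\le\tfrac32\beta'\le C(\beta+\rho). \tag{3.5}$$

For the upper estimate, note that

$$L(D)=(X+zI)D+D(X-zI)=xy^TU+Vxy^T$$

has Frobenius norm at most $C\rho$, and that $\epsilon\|D\|_F^2\le\|U\|\|V\|\le C\rho^2$ by (3.2). Thus (2.3) becomes

$$\|SD+DS\|_F^2\le C\left(\rho^2+|\mathrm{tr}(SD\bar D)|\right). \tag{3.6}$$

Suppose that $z$ is real. Then $D^2=(y^TWx)D$, and

$$|\mathrm{tr}(SD^2)|\le\tfrac12\rho\,|\mathrm{tr}(SD+DS)|\le\rho\beta,$$

because $SD+DS$ has rank at most two. Hence $\beta^2\le C(\rho^2+\rho\beta)$, so that $\beta\le C\rho$. Now (3.5) gives $\|zF\|\le C$, and (3.1) gives $\|\Phi\|\le C$.

Suppose that $z$ is not real. We have

$$\mathrm{tr}(SD\bar D)=(y^TU\bar V\bar x)(\bar y^T\bar USVx),$$

together with the identities

$$(z+\bar z)U\bar V=U-\bar V,\qquad (z-\bar z)\bar USV=SV+\bar F-\bar UL(S)V.$$

At least one of $|z+\bar z|$ and $|z-\bar z|$ is no smaller than $|z|$. In the first case $\|U\bar V\|\le C\rho/|z|$ and $\|\bar USV\|=\|\bar FV\|\le C\rho\|F\|$. In the second case $\|U\bar V\|\le C\rho^2$ and, by (3.2) and (3.3), $\|\bar USV\|\le2(1+\|F\|)/|z|$. In both cases (3.6) yields

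$$\beta^2\le C\rho^2(1+\|F\|)/|z|.$$

Substituting in (3.5) we find $|z|^3\|F\|^2\le C(1+\|F\|)$. Thus either $\|F\|\le1$ or $|z|^3\|F\|\le2C$, and the bound on $\Phi$ follows from (3.1). □

**Lemma 3.2** *Under Assumptions 2.1,*

$$\|X^4S\|\le C\epsilon^{1/n}, \tag{3.7}$$

$$\|XS\|+\|SX\|\le C\epsilon^{1/(10n)}. \tag{3.8}$$

**Proof:** Since $\Phi(z)+\Phi(-z)=2(X^2-z^2I)^{-1}X^4S$, Lemma 3.1 shows that $\|(\mu I-X^2)^{-1}X^4S\|\le C$ whenever $|\det(\mu I-X^2)|\ge(h^2)^n$. By Cartan's lemma this holds outside a union $\Omega'$ of discs that contains the eigenvalues of $X^2$ and whose boundary has length $O(h^2)$. The formula

$$X^4S=\frac1{2\pi i}\oint_{\partial\Omega'}(\mu I-X^2)^{-1}X^4S\,d\mu$$

gives (3.7).

To prove (3.8) we may assume that $h\le1/100$, since otherwise it holds by enlarging $C$. Let $\Omega$ be the union of discs given by Cartan's lemma for $h$ and the polynomial $\det(z^2I-X^2)$, which has degree $2n$. Fix real unit vectors $x,y$, and let $\varphi(z)=y^T\Phi(z)x$. This rational function is real on the real axis, vanishes at infinity, has all its poles in $\Omega$, and is bounded by $C$ outside $\Omega$. Apply Cauchy's theorem to $\varphi^2$ on the part of the upper half plane outside $\Omega$. The arcs of $\partial\Omega$ contribute $O(h)$, and therefore

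$$\int_{\mathbf R\setminus\Omega}\varphi(z)^2\,dz\le Ch.$$

Let $t=h^{1/5}$, so that $12h\le t/2$. There are points $z_1\in[t,2t]$ and $z_2\in[-2t,-t]$ outside $\Omega$ at which $|\varphi(z_j)|\le C(h/t)^{1/2}=Ct^2$. By (3.1) and the second assertion of Lemma 3.1,

$$|y^TX^2Sx+z_j\,y^TXSx|\le Ct^2,\qquad j=1,2.$$

Subtraction gives $|y^TXSx|\le Ct$. Hence $\|XS\|\le Ct$, and $\|SX\|\le\|XS\|+\epsilon$. □

Letting $\epsilon\to0$, we see that for any real $A$ the second order necessary conditions imply $XS=SX=0$. In particular a nonsingular matrix that satisfies them is a square root of $A$.

## 4. The error bound

It remains to exclude matrices $X$ that are singular or nearly so. Here the sign of the determinant enters.

**Assumptions 4.1**

(1) $\det A>0$.

(2) $\|A\|$, $\|A^{-1}\|$ and $\|X\|$ are at most $\Gamma$.

**Theorem 4.1** *There is a constant $C$, depending only on $\Gamma$, such that for every $n$ and all real $n\times n$ matrices $A$ and $X$ satisfying Assumptions 4.1,*

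$$\|X^2-A\|\le C\,\theta(X)^{1/n}. \tag{4.1}$$

*In particular, if $\det A>0$, then at every stationary point of $f$ either $X^2=A$ or the Hessian has a negative eigenvalue.*

**Proof:** We claim that there is a $\delta>0$, depending only on $\Gamma$, such that under Assumptions 2.1 and 4.1

$$\epsilon^{1/n}\le\delta\quad\text{implies}\quad\|S\|<1/(2\Gamma). \tag{4.2}$$

This suffices. If $\theta(X)^{1/n}\ge\min\{\delta,1\}$, then (4.1) follows from $\|S\|\le2\Gamma^2$. Otherwise, for $\epsilon$ slightly larger than $\theta(X)$, (4.2) shows that $X^2=A+S^T$ has an inverse of norm at most $2\Gamma$. Then (3.7) gives $\|S\|\le C\epsilon^{1/n}$, and we let $\epsilon$ decrease to $\theta(X)$.

Suppose that the claim is false. Then there is a sequence of instances, with $n$ allowed to vary, along which $\epsilon^{1/n}\to0$ and $\|S\|\ge1/(2\Gamma)$. We write $o(1)$ for quantities whose norm tends to zero along this sequence. We have $\epsilon=o(1)$, and by (3.8), $XS=o(1)$ and $SX=o(1)$.

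*Step 1: the singular values of $S$.* Let $Sw=\sigma v$ and $S^Tv=\sigma w$, where $v$ and $w$ are unit vectors and $\sigma\ge0$. Then $\sigma Av=X^2Sw-\sigma^2w$, so that

$$\sigma/\Gamma\le\sigma^2+\|X^2S\|.$$

The singular values below $1/(2\Gamma)$ are therefore uniformly $o(1)$. We call the others large; there is at least one. For a large singular value,

$$Xv=XSw/\sigma=o(1),\qquad X^Tw=(SX)^Tv/\sigma=o(1). \tag{4.3}$$

*Step 2: no subsequence has unit vectors $a$ with $Xa=o(1)$ and $Sa=o(1)$.* Given such vectors, let $x=A^{-1}a$. Then $S^Tx=X^2x-a$, and

$$\|S^Tx\|^2=x^TS(X^2x-a)=o(1).$$

Hence $u=Xx$ satisfies $Xu=a+o(1)$ and $X^2u=o(1)$. Next let $y=A^{-T}u$. Then $(X^2)^Ty=u+Sy$, and

$$\|(X^2)^Ty\|^2=y^TX^2(u+Sy)=o(1).$$

It follows that $u=-Sy+o(1)$, and so $Xu=o(1)$. This contradicts $Xu=a+o(1)$.

*Step 3: eventually only one singular value is large.* Suppose that along a subsequence there are two, with singular vectors $v_1,v_2$ and $w_1,w_2$. For each unit vector $a\in\mathrm{span}(v_1,v_2)$ there is a unit vector $b\in\mathrm{span}(w_1,w_2)$ orthogonal to it. The matrix $D=ab^T$ has $D^2=0$ and, by (4.3), $\|L(D)\|_F=o(1)$. Thus (2.3) gives $Sab^T+ab^TS=o(1)$. Multiplying on the right by $b$, and then on the left by $a^T$, we find

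$$Sa=\lambda a+o(1),\qquad b^TS=-\lambda b^T+o(1),\qquad\lambda=-b^TSb. \tag{4.4}$$

The values of $\lambda$ for $a=v_1$, $v_2$ and $(v_1+v_2)/\sqrt2$ must agree to within $o(1)$. Fix the $\lambda$ and $b$ belonging to $v_1$. Then $S$ acts on $\mathrm{span}(v_1,v_2)$ as $\lambda I+o(1)$. Since $Sb$ lies in this span,

$$b^TS^2b=\lambda b^TSb+o(1)=-\lambda^2+o(1),$$

whereas the second relation in (4.4) gives $b^TS^2b=\lambda^2+o(1)$. Hence $\lambda=o(1)$ and $Sv_1=o(1)$, contrary to (4.3) and Step 2.

*Step 4: the determinant.* We now have $S=\sigma vw^T+o(1)$, with $1/(2\Gamma)\le\sigma\le2\Gamma^2$. Let $c=w^Tv$. Since $Sv=\sigma cv+o(1)$, Step 2 shows that $|c|$ is eventually bounded away from zero. Taking $D=vw^T$ in (2.2) gives $2\sigma c^3+o(1)\ge-\epsilon$. Therefore eventually $c\ge c_0$ for some constant $c_0>0$.

Let $A_0=X^2-\sigma wv^T=A+o(1)$. Its inverse is eventually bounded by $2\Gamma$, and (4.3) implies

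$$A_0^{-1}w=-v/\sigma+o(1),\qquad v^TA_0^{-1}=-w^T/\sigma+o(1).$$

Fix $0<t<1/(4\Gamma)$. Eventually $\|A_0+tI-A\|<1/\Gamma$, so that $\det(A_0+tI)$ has the sign of $\det A$ and is positive. By the determinant formula for a rank one update and the Neumann series,

$$\frac{\det(X^2+tI)}{\det(A_0+tI)}=1+\sigma v^T(A_0+tI)^{-1}w=-\frac{tc}{\sigma}+O(t^2)+o(1).$$

If $t$ is chosen small enough, this is eventually negative. But

$$\det(X^2+tI)=|\det(X+i\sqrt t\,I)|^2\ge0,$$

and this contradiction proves (4.2). □

Thus, when $\det A>0$, every local minimizer of $f$ is a square root of $A$. By §2.1 this applies to both dense test problems in every dimension. Any algorithm whose iterates stay bounded and satisfy $\theta(X_k)\to0$ drives the residual of these problems to zero.

The hypothesis $\det A>0$ cannot be weakened to the existence of a real square root. Let $n=3$, $X=e_1e_2^T$ and

$$A=-e_2e_1^T=(e_2e_3^T-e_3e_1^T)^2.$$

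Then $S=X\ne0$ and $L(S)=0$, and (2.2) equals

$$D_{21}^2+(D_{21}+D_{11}+D_{22})^2+(D_{23}+D_{31})^2\ge0.$$

## 5. Flat saddle points

We now show that the dependence on $n$ in (4.1) is a property of the problem.

**Theorem 5.1** *Let $n=3k$ and $0<\sigma\le1/8$. There are matrices $A$ and $X$ satisfying Assumptions 4.1 with $\Gamma=10$, such that $A$ has a real square root and*

$$\|X^2-A\|=\sigma,\qquad\nabla f(X)=0,\qquad\lambda_{\min}(\nabla^2f(X))\ge-\tfrac1{32}(4\sigma)^{2n/3}. \tag{5.1}$$

**Proof:** Let $P$ and $Q$ be matrices of orders $2k$ and $k$ that vanish except on the superdiagonal. We set $Q_{j,j+1}=1/2$ and $P_{j,j+1}=p_j$, where $p_j=1$ for $j\le k$ and $p_j=2\sigma$ for $j>k$. Define

$$X=\begin{pmatrix}2I+P&0\\0&-2I-Q\end{pmatrix},\qquad A=X^2-\sigma e_ne_1^T.$$

The singular values of $X$ lie in $[1,3]$, so those of $A$ lie in $[7/8,73/8]$. The matrix $A$ is block triangular with all eigenvalues equal to 4. Hence $\det A>0$ and $A$ has a real principal square root; see Higham (2008). We have $S=\sigma e_1e_n^T$, $Xe_1=2e_1$ and $e_n^TX=-2e_n^T$, so that $L(S)=0$.

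Let $D$ be real, and partition $D$ and $E=L(D)$ into blocks in the same way as $X$. Since $E_{11}=4D_{11}+PD_{11}+D_{11}P$, and similarly for $E_{22}$,

$$\|D_{11}\|_F\le\tfrac12\|E_{11}\|_F,\qquad\|D_{22}\|_F\le\tfrac12\|E_{22}\|_F. \tag{5.2}$$

Write $G=D_{21}$ and $T=E_{21}=GP-QG$. Then

$$\mathrm{tr}(SD^2)=\sigma\,e_k^T(GD_{11}+D_{22}G)e_1, \tag{5.3}$$

so only the first column and the last row of $G$ need to be estimated. With the convention $G_{k+1,j}=0$, the entries of $T$ are

$$T_{i1}=-\tfrac12G_{i+1,1},\qquad T_{i,j+1}=p_jG_{ij}-\tfrac12G_{i+1,j+1}. \tag{5.4}$$

The first relation determines the first column of $G$ except for $G_{11}$. The second, applied with $j=i$, gives $G_{11}=\sum_{i=1}^k2^{1-i}T_{i,i+1}$. These formulas involve disjoint sets of entries of $T$, and therefore

$$\|Ge_1\|\le2\|T\|_F. \tag{5.5}$$

In the last row, $G_{kj}=T_{k,j+1}/p_j$ for $j<2k$. Applying (5.4) with $j=k+i$ gives the remaining entry,

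$$G_{k,2k}=\eta\,G_{1,k+1}-2\sum_{i=1}^{k-1}(4\sigma)^{k-1-i}T_{i,k+i+1},\qquad\eta=(4\sigma)^{k-1}.$$

The sets of entries of $T$ are again disjoint, and the vector of coefficients of $T$ in the last formula has norm at most $4/\sqrt3\le1/(2\sigma)$. Thus

$$\|G^Te_k\|\le\|T\|_F/(2\sigma)+\eta\|D\|_F. \tag{5.6}$$

From (5.2), (5.3), (5.5) and (5.6),

$$\begin{aligned}2|\mathrm{tr}(SD^2)|&\le\tfrac12\|T\|_F\|E_{11}\|_F+2\sigma\|T\|_F\|E_{22}\|_F+\sigma\eta\|D\|_F\|E_{11}\|_F\\&\le\tfrac12\|E\|_F^2+\sigma\eta\|D\|_F\|E\|_F.\end{aligned}$$

Hence (2.2) is at least

$$\tfrac12\|E\|_F^2-\sigma\eta\|D\|_F\|E\|_F\ge-\tfrac12\sigma^2\eta^2\|D\|_F^2,$$

which proves (5.1). □

Letting $\sigma\to0$ shows that, for $n=3k$, the exponent in (4.1) cannot exceed $3/(2n)$, even with a constant that depends on $n$. Fixing $\sigma=1/8$ shows that exponential flatness occurs at a constant residual. For $n=72$, which corresponds to 5184 variables, the gradient vanishes and the Hessian has no eigenvalue below $-2^{-53}$, although $\|X^2-A\|=1/8$. By Theorem 4.1, a saddle point with such a residual and with $\Gamma=10$ can never be more than exponentially flat.

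### 5.1 Symmetric Positive Definite Data

The matrix $A$ in Theorem 5.1 is far from normal. For the data considered by Jain et al. (2017) we obtain a polynomial bound, without any symmetry or definiteness assumption on $X$.

**Theorem 5.2** *If Assumptions 4.1 hold and $A$ is symmetric positive definite, then*

$$\|X^2-A\|\le C\,(n\,\theta(X))^{1/4},$$

*where $C$ depends only on $\Gamma$.*

**Proof:** We may suppose that Assumptions 2.1 hold. In a product of a fixed number of factors $X$ and $S$, interchanging adjacent factors $X$ and $S$ changes the sign, up to an error of Frobenius norm $O(\epsilon)$. The trace of such an error is $O(\sqrt n\,\epsilon)$. Hence

$$\mathrm{tr}(X^4S^3)=\mathrm{tr}(X^3S^3X)=-\mathrm{tr}(X^4S^3)+O(\sqrt n\,\epsilon).$$

The direction $D=X^2S$ therefore has $\mathrm{tr}(SD^2)=O(\sqrt n\,\epsilon)$. It also satisfies $L(D)=X^2L(S)$, $\|D\|_F^2\le Cn$ and $SD+DS=2X^2S^2+O(\epsilon)$. From (2.3),

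$$\|X^2S^2\|\le C(n\epsilon)^{1/2}. \tag{5.7}$$

The matrix $M=X^2+S=A+S^T+S$ is symmetric, and its commutators with $X^3$ satisfy

$$[M,X^3]=-2X^3S+O(\epsilon),\qquad[M,[M,X^3]]=4X^3S^2+O(\epsilon).$$

As in the proof of Landau's inequality, Taylor's formula applied to $e^{itM}X^3e^{-itM}$ gives, for $t>0$,

$$t\,\|[M,X^3]\|\le2\|X^3\|+\tfrac12t^2\|[M,[M,X^3]]\|.$$

Taking $t=(n\epsilon)^{-1/4}$ we obtain

$$\|X^3S\|\le C(n\epsilon)^{1/4}. \tag{5.8}$$

As in Theorem 4.1, it now suffices to exclude a sequence of instances with $n\epsilon\to0$ and $\sigma=\|S\|\ge1/(2\Gamma)$. Along such a sequence, (5.7) and (5.8) give $SD=o(1)$ and $X^2D=o(1)$. Hence

$$D^TAD=D^TX^2D-(SD)^TD=o(1).$$

Since $A\succeq I/\Gamma$, we get $X^2S=o(1)$, and thus also $SX^2=o(1)$.

Let $Sw=\sigma v$ and $S^Tv=\sigma w$ with unit vectors $v,w$. Then $X^2v=o(1)$ and $(X^2)^Tw=o(1)$, so that $Av=-\sigma w+o(1)$ and $Aw=A^Tw=-\sigma v+o(1)$. Adding, we find $(A+\sigma I)(v+w)=o(1)$. Hence $w=-v+o(1)$, and both $Sv$ and $S^Tv$ equal $-\sigma v+o(1)$.

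The vector $u=Xv$ satisfies $X^2u=o(1)$ and $Su=\sigma u+o(1)$. Therefore $u^TAu=-\sigma\|u\|^2+o(1)$, which forces $Xv=o(1)$. The same argument applied to the transposed matrices gives $X^Tv=o(1)$. The curvature (2.2) in the direction $vv^T$ is then $-2\sigma+o(1)$, contradicting $\theta(X)\to0$. □

## 6. Unbounded valleys

The level sets of $f$ need not be bounded, so Theorem 4.1 does not imply that one can always descend to a root. Components of level sets that contain no solution are called spurious valleys; see Venturi, Bandeira and Bruna (2019) and Josz and Li (2023). We give a condition that produces them. For real $\mu$, let $\omega(\mu)$ be the smallest singular value of $A-\mu I$.

**Theorem 6.1** *Let $0\le a<b$, and suppose that the numbers*

$$\omega_0=\min_{a\le\mu\le b}\omega(\mu),\qquad\omega_1=\min\{\omega(\mu):\mu\le0\ \text{or}\ \mu\in\{a,b\}\}$$

*satisfy $0<\omega_0<\omega_1$. Then $A$ has a nonsingular real square root, and*

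$$\mathcal T=\{X:\ \|X^2-A\|_F<\omega_1,\ \ \det(X-\sqrt a\,I)\det(X-\sqrt b\,I)<0\}$$

*is a nonempty open set on which $\|X^2-A\|\ge\omega_0$. A continuous path that starts in $\mathcal T$, and along which $f$ never exceeds its initial value, remains in $\mathcal T$.*

**Proof:** The matrix $A$ has no eigenvalue in $(-\infty,0]$, and so has a real principal square root. If a matrix $Y$ has a real eigenvalue $\mu$, then $\|Y-A\|\ge\omega(\mu)$. Thus the two determinants cannot vanish while $\|X^2-A\|_F<\omega_1$, which proves the assertion about paths. Each $X\in\mathcal T$ has an eigenvalue between $\sqrt a$ and $\sqrt b$, and therefore $\|X^2-A\|\ge\omega_0$.

It remains to show that $\mathcal T$ is not empty. Let $\omega_0$ be attained at $\mu_0\in(a,b)$. A rank one perturbation of $A$ of norm $\omega_0$ has the eigenvalue $\mu_0$. Write this matrix in block triangular form with leading entry $\mu_0$, and perturb the trailing block slightly. We obtain a real matrix $Y$ with distinct eigenvalues, one of them $\mu_0$, and with $\|Y-A\|_F<\omega_1$. It has no eigenvalue in $(-\infty,0]\cup\{a,b\}$, so its principal square root is real. Replacing the eigenvalue $\sqrt{\mu_0}$ of this root by $-\sqrt{\mu_0}$ gives a second real root of $Y$, and reverses the sign of the product of determinants. One of the two roots lies in $\mathcal T$. □

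For example, let

$$A=\begin{pmatrix}3&4\\-4&3\end{pmatrix}\oplus11\,I_{n-2},\qquad a=0,\quad b=6.$$

Then $\omega_0=4$ and $\omega_1=5$, and the hypothesis persists under small perturbations of $A$. A line search method started in $\mathcal T$, whether L-BFGS or any other, can reach a root only by stepping over points at which $f$ exceeds its starting value. By Theorem 4.1, a sequence in $\mathcal T$ with $\theta(X_k)\to0$ must tend to infinity.

## 7. Comparison with the sparse problem

Imposing the sparsity pattern of the solution, as in problem 15, can create false minimizers even for symmetric positive definite data. The proof perturbs an instance with many solutions, a device used for matrix completion by Yalcin, Zhang, Lavaei and Sojoudi (2022).

**Theorem 7.1** *For every $n\ge3$ there is a symmetric positive definite tridiagonal matrix $B$, with condition number less than 2, such that for $A=B^2$ the restriction of $f$ to tridiagonal matrices has at least $2^n-2$ strict local minimizers with $f>0$.*

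**Proof:** Let $\Lambda$ be diagonal with distinct entries in $(1,2)$, let $N$ have ones on the subdiagonal and superdiagonal and zeros elsewhere, and put $B=\Lambda+tN$. For $t=0$, each of the $2^n$ matrices obtained from $\Lambda$ by changing signs is a root of $A$. No two eigenvalues of such a root add up to zero, so $L$ is invertible and the Hessian $L^*L$ is positive definite. By the implicit function theorem, for small $t>0$ the restriction of $f$ has a strict local minimizer near each of these matrices.

We show that $\pm B$ are the only tridiagonal roots. A root $X$ commutes with $B^2$, whose eigenvalues are distinct, so $X=\pi(B)$ for a polynomial $\pi$ of degree $d<n$. The $(d+1,1)$ entry of $\pi(B)$ is $t^d$ times the leading coefficient of $\pi$. If $X$ is tridiagonal, then $d\le1$. The polynomial $\pi(x)^2-x^2$ then has degree at most two and vanishes at the $n\ge3$ eigenvalues of $B$. Hence $\pi(x)=\pm x$. □

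By Theorem 4.1, none of these $2^n-2$ points remains a local minimizer when the sparsity constraint is removed.

## 8. Final Remarks

For nonsingular data with a real square root, the second order necessary conditions characterize the solutions of the dense problem. On bounded sets and for well conditioned data, the tolerance needed to certify a given residual is polynomial in $1/n$ when $A$ is symmetric positive definite, and is exponentially small in the worst nonsymmetric case. The examples of §§5–7 show what can happen in this family of problems; we do not assert that they occur for the particular matrices of §2.1.

Some questions remain open. We have placed the best exponent in (4.1) between $1/n$ and $3/(2n)$, for $n$ divisible by 3, but have not determined it. Our proofs do not give an explicit dependence of $C$ on $\Gamma$. Finally, our results describe the objective function, and do not establish that L-BFGS converges on it.
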